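# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE QUASI DECORRELATED SCORE UNDER DISTRIBUTED CLUSTER SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

Large multi-site longitudinal studies can be analyzed from a weighted subsample of $r$ clusters. For a fixed-dimensional parameter in a sparse high-dimensional marginal generalized linear model, the main theorem of Gao, Wang and Shao states that the quasi decorrelated score estimator is $\sqrt r$-consistent and asymptotically normal. We give a short proof at their sparsity rate, allowing response-dependent subsampling and using no sample splitting. One Taylor expansion treats all estimated quantities together, and its remainder is controlled by the basic inequality for the lasso. We work with a correctly specified cluster mean, moment estimators of the working correlation, and a root near the true value. We also make explicit three conditions missing from the printed statement: bounded linear predictors and projections, a lower bound on the penalties, and, for normality, a nondegenerate score variance. Examples show that none of the three can be deleted.

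*Keywords and phrases:* Cluster data, generalized estimating equations, high-dimensional nuisance parameter, lasso, orthogonality, subsampling.

## 1. Introduction.

1.1. *Subsampling of multi-site cluster data.* An air quality network records repeated measurements at several stations, together with many weather variables. Often only a few effects are of interest, and the records are too numerous or too dispersed to be analyzed together. Motivated by such data from Beijing, Gao, Wang and Shao (hereafter GWS) sample whole clusters within each site and solve a weighted estimating equation that is insensitive to the nuisance coefficients. Their confidence intervals and optimal designs in high dimension rest on their Theorem 3.1, which gives the rate and limiting distribution of the solution. That theorem is the subject of this paper.

1.2. *Challenges in the proof.* Bias correction for the lasso was developed by Zhang and Zhang (2014) and van de Geer et al. (2014), and the decorrelated score by Ning and Liu (2017). Subsampling versions for independent observations appear in Gao, Wang and Lian (2024) and Fu and Jiang (2025). For cluster data, Fang, Ning and Li (2020) use quadratic inference functions, Xia and Shojaie (2022) use projected estimating equations, and Shan, Wang and Wang (2026) study subsampling designs that do not involve the responses.

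The estimator of GWS presents three difficulties. Its equation contains three quantities estimated from the same subsample: the nuisance coefficients, a projection matrix and a working correlation. The equation is generally not the gradient of a convex function. Finally, the sampling probabilities may depend on the responses.

The argument outlined in Section 3 of GWS expands the score in the regression coefficients at the estimated projection and correlation. The score and two blocks of its derivative must then each be compared with their population versions. Similarly, Ning and Liu (2017) require stability of an estimated Hessian along a random segment. Both they and Xia and Shojaie (2022) avoid the analysis of roots by using one-step estimators, and the latter proof takes the initial estimators from an independent sample.

1.3. *Our approach and results.* However large the covariate dimension is, the score of one cluster depends on all estimated quantities through a *bounded number of linear forms*. We expand once in these forms, at the true value. The resulting error is an $L_1$ error times the noise level plus a squared prediction error, and the basic inequality for the lasso bounds exactly this sum. No derivative has to be compared with its value at an estimated parameter. The expansion is uniform on a fixed ball, so it also gives existence and the rate of the root, with no preliminary proof of consistency. The whole argument needs two elementary lemmas.

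The ingredients are classical. Orthogonality is used as in Ning and Liu (2017) and Chernozhukov et al. (2018), and van de Geer et al. (2014) bound Taylor remainders by prediction errors. Our lasso lemma combines the cone argument of Bickel, Ritov and Tsybakov (2009) with the convexity device of van de Geer (2008). Fixed point arguments for estimating equations go back to Aitchison and Silvey (1958), and conditioning on the full data follows Wang, Zhu and Ma (2018). Our contribution is the joint expansion, which removes the separate comparisons.

Read literally, the printed theorem is false. We prove it with the additional conditions (B.1)–(B.3) of Section 3, and show in Section 4 that it fails when any one of them is removed. Section 2 fixes the setting and Section 5 contains a discussion. All proofs are in the Supplementary Material that follows Section 5.

## 2. Distributed cluster subsampling.

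2.1. *Review of the model.* Site $k=1,\ldots,K$ holds clusters $(X_{ki},Y_{ki})$, $i=1,\ldots,n_k$. The $n=\sum_kn_k$ clusters are independent and their sizes $m_{ki}$ are at most a fixed $m$. We usually omit the subscript $ki$. The $j$th response $y_j$ of a cluster, given the $j$th row $x_j\in\mathbb R^p$ of $X$, has density

$$h_0(y)\exp\{y\,\beta^{\rm T}x_j-\psi(\beta^{\rm T}x_j)\},\qquad \beta\in\mathbb R^p,\tag{1}$$

with $\ddot\psi>0$. Since (1) integrates to one, $\psi$ is the logarithm of a Laplace transform that is finite on $\mathbb R$. It is therefore infinitely differentiable (Brown, 1986).

Let $\mu(b)=\dot\psi(Xb)$ and $A(b)=\operatorname{diag}\{\ddot\psi(Xb)\}$, with functions applied componentwise, and let $e=Y-\mu(\beta)$. As usual for generalized estimating equations, the mean model is understood conditionally on all covariates of the cluster, so that $E(e\mid X)=0$; see Pepe and Anderson (1994).

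We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum of the absolute entries. The sum of the Euclidean norms of the rows is $\|\cdot\|_{2,1}$, and $a^{\otimes2}=aa^{\rm T}$.

2.2. *Subsample averages.* From site $k$ we draw $r_k\ge1$ clusters with replacement, using probabilities $\pi_{ki}>0$ with $\sum_i\pi_{ki}=1$. The total $r=\sum_kr_k\le n$ is nonrandom. The $\pi_{ki}$ and $r_k$ may depend on the data and on a pilot subsample. Let $\mathcal F$ denote the data together with this design; given $\mathcal F$, all draws are independent.

Put $w_{ki}=r/(nr_k\pi_{ki})$ and $\bar w=\max w_{ki}$. For a function $f$ of a cluster, with stars marking sampled clusters, define

$$\mathbb P_*f=\frac1r\sum_{k}\sum_{i=1}^{r_k}w^*_{ki}f^*_{ki},\qquad \mathbb P_nf=\frac1n\sum_k\sum_{i=1}^{n_k}f_{ki},\qquad \bar Ef=E(\mathbb P_nf).$$

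Then $E(\mathbb P_*f\mid\mathcal F)=\mathbb P_nf$. Also $\mathbb P_n(1/w)=1$, so $\bar w\ge1$. Limits are taken as $r$, $\min_kn_k$ and $p$ tend to infinity. Bounded $p$ is covered by Remark S1.

## 3. Quasi decorrelated score function.

Partition $X=(Z,U)$ and $\beta=(\theta^{\rm T},\gamma^{\rm T})^{\rm T}$, where the parameter of interest $\theta$ has fixed dimension $q$. The initial estimator is the lasso

$$\tilde\beta=(\tilde\theta^{\rm T},\tilde\gamma^{\rm T})^{\rm T}\in\arg\min_b\Big[\mathbb P_*\sum_j\{\psi(b^{\rm T}x_j)-y_jb^{\rm T}x_j\}+\lambda_1\|b\|_1\Big].$$

The working correlation is estimated by moments, as in Liang and Zeger (1986). For a cluster of size $l$, the estimator and its population value are

$$\tilde R=\mathcal R_l\{\mathbb P_*\phi(\tilde\beta)\},\qquad R=\mathcal R_l\{\bar E\phi(\beta)\}.\tag{2}$$

Here $\phi(b)$ is a vector of fixed length whose entries are polynomials of degree at most two, with bounded coefficients, in the Pearson residuals $A^{-1/2}(b)\{Y-\mu(b)\}$. The map $\mathcal R_l$ takes symmetric matrix values and is Lipschitz, with a fixed constant, on a ball of fixed radius about $\bar E\phi(\beta)$. This covers the independence, compound symmetry and autoregressive estimators of GWS, as well as unstructured and prespecified correlations. The working model may be wrong.

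Let $M=A^{1/2}(\beta)R^{-1}A^{1/2}(\beta)$ and $W=\{\bar E(U^{\rm T}MU)\}^{-1}\bar E(U^{\rm T}MZ)$. With $D=Z-UW$ and $J_W=\bar E(D^{\rm T}MD)$, we have

$$\bar E(D^{\rm T}MU)=0,\qquad \bar E(D^{\rm T}MZ)=J_W.\tag{3}$$

The matrix $W$ is estimated by

$$\tilde W\in\arg\min_\omega\big[\mathbb P_*\|\tilde R^{-1/2}A^{1/2}(\tilde\beta)(Z-U\omega)\|^2+\lambda_2\|\omega\|_{2,1}\big].$$

The estimator $\hat\theta_{\mathcal S}$ of GWS solves

$$G(\vartheta):=\mathbb P_*\big[(Z-U\tilde W)^{\rm T}A^{1/2}(b)\tilde R^{-1}A^{-1/2}(b)\{Y-\mu(b)\}\big]=0,\qquad b=(\vartheta^{\rm T},\tilde\gamma^{\rm T})^{\rm T}.\tag{4}$$

Finally, set

$$g=D^{\rm T}A^{1/2}(\beta)R^{-1}A^{-1/2}(\beta)e,\qquad V_W=r^{-1}\mathbb P_n(w\,g^{\otimes2}),\qquad\lambda=\sqrt{(\log p)/r}.$$

Let $s\ge1$ bound the number of nonzero entries of $\beta$ and of nonzero rows of $W$. We use the following assumptions.

(A.1) The entries of $X$ and the quantities $\sup_{t\ge1}t^{-1}(E|e_j|^t)^{1/t}$ are uniformly bounded, and $J_W$ has a positive definite limit.

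(A.2) The eigenvalues of the matrices $R$ are uniformly bounded away from zero and infinity.

(A.3) $\bar w=O_P(1)$.

(A.4) $r^{-1/2}s\log p\log r\to0$, and $\lambda_1,\lambda_2=O_P(\lambda)$.

(A.5) For some $c>0$, with probability tending to one, $\mathbb P_*\{v^{\rm T}X^{\rm T}A(\beta)Xv\}\ge c\|v\|^2$ whenever $\|v_{\mathcal J^c}\|_1\le4q\|v_{\mathcal J}\|_1$ for some index set with $|\mathcal J|\le s$.

These are Assumptions (A.1$^\dagger$) and (A.2)–(A.5) of GWS, except that they impose (A.5) for every $\mathcal J$ and also bound the entries of $\beta$ and $W$. We make three further conditions explicit.

(B.1) The entries of $X\beta$ and $UW$ are uniformly bounded.

(B.2) $\min(\lambda_1,\lambda_2)\ge c_0\bar w^{1/2}\lambda$, for a sufficiently large constant $c_0\geq 1$.

(B.3) $V_W$ is invertible with probability tending to one, and $(rV_W)^{-1}=O_P(1)$.

Condition (B.1) follows from the entrywise bounds of GWS when $s$ is bounded. For growing $s$ it is the customary boundedness condition; compare Assumptions 1–2 of Xia and Shojaie (2022) and (A.3)–(A.4) of Fu and Jiang (2025). Condition (B.2) says that the penalties dominate the noise. Condition (B.3) concerns the normalization in part (ii) below. It holds for every design if the eigenvalues of $\operatorname{cov}(Y\mid X)$ are bounded away from zero (Remark S2).

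**THEOREM 3.1.** *In the setting above, suppose that (A.1)–(A.5), (B.1) and (B.2) hold. There is a constant $\rho>0$ such that, with probability tending to one, (4) has a solution within distance $\rho$ of $\theta$. Any such solution satisfies*

$$\hat\theta_{\mathcal S}-\theta=J_W^{-1}\mathbb P_*g+O_P\Big(\frac{s\log p\log r}{r}\Big).\tag{5}$$

*(i) We have $\hat\theta_{\mathcal S}-\theta=O_P(r^{-1/2})$.*

*(ii) If also $r/n\to0$ and (B.3) holds, then*

$$(J_W^{-1}V_WJ_W^{-1})^{-1/2}(\hat\theta_{\mathcal S}-\theta)\xrightarrow{d}N(0,I_q).$$

**REMARK 3.1.** GWS do not specify a root when (4) has several. Theorem 3.1 applies to every consistent root. Because $\tilde\theta$ is consistent, it also applies to a root nearest to $\tilde\theta$.

**REMARK 3.2.** GWS describe $R$ as the limit of $\tilde R$. We take it to be the population value in (2) and prove the required rate of convergence. Parts (i) and (ii) also hold for any other symmetric $\tilde R$ and nonrandom $R$, both depending on the cluster only through its size, provided $\delta=\max\|\tilde R-R\|$ satisfies $\delta^2\log r=o_P(r^{-1/2})$. One simply replaces $s\lambda^2$ by $s\lambda^2+\delta^2$ in the proof.

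## 4. Examples.

We now examine (B.1)–(B.3). In each example $K=q=1$, the clusters are identically distributed, subsampling is uniform and $n\ge\exp(r)$. Unless stated otherwise, $\tilde R=R=I$ and $\lambda_1=\lambda_2=c_0\lambda$.

The first two examples have independent Poisson responses, with $d=4^l\to\infty$, $p=d+1$ and $r=\lceil d^3\log d\rceil$. Let $a_1,\ldots,a_d\in\{\pm1\}^d$ be the mutually orthogonal rows of the Sylvester Hadamard matrix, where $a_1=(1,\ldots,1)^{\rm T}$. A cluster has type 0 with probability $1/2$, and each type $j=1,\ldots,d$ with probability $1/(2d)$.

(a) Clusters have size one. The covariate is $(1,a_1^{\rm T}/\sqrt d)$ for type 0 and $(0,a_j^{\rm T})$ for type $j$. Take $\theta=1$ and $\gamma=a_1/d$.

(b) Let $\sigma$ be the $l$-fold Kronecker power of $(1,1,1,-1)^{\rm T}$, so that $|a_j^{\rm T}\sigma|=\sqrt d$. Clusters have size two. Their rows are $(1,0)$ and $(0,\sigma^{\rm T})$ for type 0, and $(0,a_j^{\rm T})$ and $(0,0)$ for type $j$. Take $\theta=0$, $\gamma=-\sigma/\sqrt d$, and the prespecified working correlation $1/2$.

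The other two examples have standard normal responses independent of the covariates, with $\beta=0$ and $p=\lfloor r/2\rfloor$.

(c) Clusters have size one, the covariates are independent random signs, and $\lambda_1=\lambda_2=0$.

(d) Clusters have size two and $y_1=y_2$. The rows are $(1,u^{\rm T})$ and $(-1,u^{\rm T})$, where $u$ has independent random signs.

**THEOREM 4.1.** *Each example satisfies (A.1)–(A.5), with (A.5) holding for all vectors and with the entries of $\beta$ and $W$ bounded. Each violates just one requirement in (B.1)–(B.3).*

*(a) $UW$ is unbounded, and $\sqrt r(\hat\theta_{\mathcal S}-\theta)\to-\infty$ in probability.*

*(b) $X\beta$ is unbounded, and the statistic in Theorem 3.1(ii) converges to $N(0,4/5)$.*

*(c) Condition (B.2) fails, and that statistic converges to $N(0,2)$.*

*(d) $V_W=0$, so that statistic is undefined.*

## 5. Discussion.

The proof uses the sampling design only through unbiasedness, conditional independence and the bound on $\bar w$. In particular, it needs no bound on the largest sampled residual. This matters because response-dependent designs favor clusters with large residuals.

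We have not seen the supplement of GWS, so our comparison with their argument is based on the outline in their main text. We have not optimized $c_0$, and in high dimension we do not cover correlation estimators that converge arbitrarily slowly. Their results on optimal probabilities are separate and are not reproved here.

## SUPPLEMENTARY MATERIAL

The letters $c$ and $C$ denote positive constants that may change from line to line. Inequalities between random quantities are asserted on events whose probability tends to one.

Put $H=1+\|e\|$. By (A.1), $E\exp(cH)\le C$ for every cluster. We may therefore choose $L=C\log r$ with $\bar E\{H1(H>L)\}\le1/r$.

### S1. Two lemmas.

**LEMMA S1.** *Let $f$ be a function of a cluster.*

*(a) If $f\ge0$, then $\mathbb P_*f=O_P(\bar Ef)$.*

*(b) If $f$ has fixed dimension and $\bar E\|f\|^2=O(1)$, then $\mathbb P_*f-\bar Ef=O_P(r^{-1/2})$.*

*(c) If $f$ has at most $p^2$ entries and $\|f\|_\infty\le CH$, then $\|\mathbb P_*f-\bar Ef\|_\infty\le C\bar w^{1/2}\lambda$.*

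*Proof.* Part (a) is Markov's inequality. For scalar $f$ we have $\operatorname{var}(\mathbb P_*f\mid\mathcal F)\le\bar w\mathbb P_nf^2/r$ and $\operatorname{var}(\mathbb P_nf)\le\bar Ef^2/n$, which give (b).

For (c), we may replace $f$ by $f1(H\le L)$, since by (a) this changes the left side by $O_P(1/r)$. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) states that independent variables with $|\xi_t|\le b$ and $\sum_tE\xi_t^2\le\sigma^2$ satisfy

$$P\Big\{\Big|\sum_t(\xi_t-E\xi_t)\Big|>2\sigma\sqrt x+2bx\Big\}\le2\exp(-x).$$

Take $x=3\log p$. Apply the inequality to each entry of $\mathbb P_*f$ given $\mathcal F$, with $b=C\bar wL/r$ and $\sigma^2=C\bar w\mathbb P_nH^2/r$. Apply it also to each entry of $\mathbb P_nf$, with $b=CL/n$ and $\sigma^2=C/n$. Chebyshev's inequality gives $\mathbb P_nH^2\le C$. Hence in both cases $\sigma\sqrt x\le C\bar w^{1/2}\lambda$, while $bx=O_P(L\lambda^2)=o_P(\lambda)$ by (A.4). A union bound finishes the proof. ∎

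For a matrix $v$ with $p$ rows, let $N(v)^2=\mathbb P_*\|Xv\|^2$. By (A.5) and (B.1),

$$N(u)\ge c\|u\|\quad\text{for all vectors } u \text{ with }\|u_{\mathcal J^c}\|_1\le4q\|u_{\mathcal J}\|_1,\ |\mathcal J|\le s.\tag{S1}$$

The next lemma is deterministic and serves both penalized estimators.

**LEMMA S2.** *Assume (S1). Let $\ell$ be convex on a linear space of matrices with $p$ rows and at most $q$ columns, and let $v_0$ have at most $s$ nonzero rows. Suppose that $\kappa>0$, $\Delta\ge0$ and*

$$\ell(v)-\ell(0)\ge cN(v)^2-\tfrac12\kappa\|v\|_{2,1}-\Delta\qquad\text{whenever }\|v\|_{2,1}\le1.$$

*If $s\kappa+\Delta/\kappa$ is sufficiently small, then every minimizer $\hat v$ of $\ell(v)+\kappa\|v_0+v\|_{2,1}$ satisfies*

$$N(\hat v)^2+\kappa\|\hat v\|_{2,1}\le C(s\kappa^2+\Delta).$$

*If $\Delta=0$ and there is one column, then also $\|\hat v\|\le CN(\hat v)$.*

*Proof.* Put $v=\hat v/\max(1,\|\hat v\|_{2,1})$. By convexity, the objective at $v$ is no larger than at 0. Let $\mathcal J$ index the nonzero rows of $v_0$, and put $a=\|v_{\mathcal J}\|_{2,1}$ and $b=\|v_{\mathcal J^c}\|_{2,1}$. Since $\|v_0+v\|_{2,1}-\|v_0\|_{2,1}\ge b-a$,

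$$cN(v)^2+\tfrac12\kappa b\le\tfrac32\kappa a+\Delta.$$

If $\kappa a<2\Delta$, the required bound for $v$ follows at once.

Otherwise the right side is at most $2\kappa a$, so $b\le4a$. Let $u$ be a column of $v$ maximizing $\|u_{\mathcal J}\|_1$. Then $a\le q\|u_{\mathcal J}\|_1$ and $\|u_{\mathcal J^c}\|_1\le b\le4q\|u_{\mathcal J}\|_1$. Thus (S1) applies to $u$, and $a\le q\sqrt s\|u\|\le C\sqrt sN(v)$. Together with $cN(v)^2\le2\kappa a$, this gives $N(v)\le C\sqrt s\kappa$ and $a+b\le Cs\kappa$.

In both cases the bound forces $\|v\|_{2,1}<1$, so $v=\hat v$. When $\Delta=0$ only the second case occurs, which proves the last assertion. ∎

The same argument applies to any point where the objective is at most its value at 0. That sublevel set is therefore bounded, and minimizers exist.

### S2. Proof of Theorem 3.1.

*Step 1: The initial estimators.* Let $\ell(v)$ be the unpenalized loss defining $\tilde\beta$, evaluated at $\beta+v$. For $\|v\|_1\le1$, the linear predictors stay in a fixed compact interval, where $\ddot\psi\ge c$. Hence

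$$\ell(v)-\ell(0)\ge cN(v)^2-v^{\rm T}\mathbb P_*(X^{\rm T}e)\ge cN(v)^2-\tfrac12\lambda_1\|v\|_1,$$

by Lemma S1(c) and (B.2). Since $s\lambda\to0$, Lemma S2 with $\Delta=0$ gives

$$N(\tilde\beta-\beta)^2+\|\tilde\beta-\beta\|^2+\lambda\|\tilde\beta-\beta\|_1=O_P(s\lambda^2).\tag{S2}$$

In particular $\|\tilde\beta-\beta\|_1\le1$, so $\|\phi(\tilde\beta)-\phi(\beta)\|\le CH^2\|X(\tilde\beta-\beta)\|$. By (2), the Cauchy–Schwarz inequality and Lemma S1(a)–(b),

$$\delta:=\max\|\tilde R-R\|\le C(\mathbb P_*H^4)^{1/2}N(\tilde\beta-\beta)+O_P(r^{-1/2})=O_P(\sqrt s\lambda).\tag{S3}$$

It follows that $\tilde M=A^{1/2}(\tilde\beta)\tilde R^{-1}A^{1/2}(\tilde\beta)$ has eigenvalues at least $c$, and that $\|\tilde M-M\|\le C\{\|X(\tilde\beta-\beta)\|+\delta\}$.

Now let $\ell(v)$ be the unpenalized loss defining $\tilde W$, evaluated at $W+v$. We pad $v$ with $q$ zero rows when writing $N(v)$. Expanding the square,

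$$\begin{aligned}\ell(v)-\ell(0)&=\mathbb P_*\operatorname{tr}\{(Uv)^{\rm T}\tilde MUv-2(Uv)^{\rm T}(\tilde M-M)D\}-2\operatorname{tr}\{v^{\rm T}\mathbb P_*(U^{\rm T}MD)\}\\&\ge cN(v)^2-C\,\mathbb P_*\|\tilde M-M\|^2-\tfrac12\lambda_2\|v\|_{2,1}.\end{aligned}$$

The cross term was handled by Young's inequality and the boundedness of $D$. The last term was handled by (3), Lemma S1(c) and (B.2). By (S2) and (S3), Lemma S2 applies with $\Delta=O_P(s\lambda^2)$ and gives

$$\mathbb P_*\|U(\tilde W-W)\|^2+\lambda\|\tilde W-W\|_1=O_P(s\lambda^2).\tag{S4}$$

*Step 2: One Taylor expansion.* For a cluster of size $l$ and $t=(t_1,t_2,t_3)\in\mathbb R^l\times\mathbb R^{l\times q}\times\mathbb R^{l\times l}$, define

$$F(t)=(D-t_2)^{\rm T}\Lambda(R^{-1}+t_3)\Lambda^{-1}\{Y-\dot\psi(X\beta+t_1)\},\qquad\Lambda=\operatorname{diag}\{\ddot\psi(X\beta+t_1)\}^{1/2}.$$

This is a smooth function of boundedly many variables, with $F(0)=g$. By (B.1), its first and second derivatives are at most $CH$ on any fixed bounded set, uniformly over clusters.

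For $\nu=(v_1,v_2,Q_1,\ldots,Q_m)$, let $T\nu=(Xv_1,Uv_2,Q_l)$. The matrix of $T$ has boundedly many rows, $O(p)$ columns and bounded entries, so $\|T\nu\|\le C\|\nu\|_1$. For $h\in\mathbb R^q$, define $\nu_h$ by

$$v_1=\begin{pmatrix}h\\ \tilde\gamma-\gamma\end{pmatrix},\qquad v_2=\tilde W-W,\qquad Q_l=\tilde R^{-1}-R^{-1}\ \text{ for clusters of size }l.$$

Then $G(\theta+h)=\mathbb P_*F(T\nu_h)$. Since $U(\tilde\gamma-\gamma)=X(\tilde\beta-\beta)-Z(\tilde\theta-\theta)$, the bounds (S2)–(S4) combine into

$$\lambda\|\nu_0\|_1+\mathbb P_*\|T\nu_0\|^2=O_P(s\lambda^2).\tag{S5}$$

In particular, $T\nu_h$ is uniformly bounded for $\|h\|\le1$.

Differentiating the last factor of $F$ at 0 gives $-D^{\rm T}Mt_1$. Every other term of the derivative is a function of $X$ multiplied by $e$, and has mean zero. Therefore, by (3),

$$[\bar E\{F'(0)T\}]\,\nu_h=-\{\bar E(D^{\rm T}MX)\}\,v_1=-J_Wh.$$

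Apply Taylor's formula to $F$, and Lemma S1(c) to the array $F'(0)T$. Simultaneously for all $\|h\|\le1$, we obtain

$$\|G(\theta+h)-\mathbb P_*g+J_Wh\|\le C\bar w^{1/2}\lambda(\|\nu_0\|_1+\|h\|)+C\,\mathbb P_*(H\|T\nu_0\|^2)+C\|h\|^2\,\mathbb P_*H.$$

Here $\mathbb P_*H\le C$ by Lemma S1(b), and $\bar w^{1/2}\lambda\|h\|\le\bar w\lambda^2+\|h\|^2$. By (S5) and Lemma S1(a),

$$\mathbb P_*(H\|T\nu_0\|^2)\le L\,\mathbb P_*\|T\nu_0\|^2+C\,\mathbb P_*\{H1(H>L)\}=O_P(s\lambda^2\log r).$$

Put $\zeta=J_W^{-1}\mathbb P_*g$. We have shown that, for a constant $C_1\ge1$,

$$\|h+J_W^{-1}G(\theta+h)-\zeta\|\le\varepsilon+C_1\|h\|^2\qquad\text{for all }\|h\|\le1,\tag{S6}$$

where $\varepsilon=O_P(s\lambda^2\log r)$ does not depend on $h$. By (A.4), $\varepsilon=o_P(r^{-1/2})$.

*Step 3: The roots.* Let $\rho=1/(2C_1)$ and $\tau=2(\|\zeta\|+\varepsilon)$. Since $Eg=0$, Lemma S1(b) gives $\tau=O_P(r^{-1/2})$, so $\tau<\rho$. By (S6), the continuous map $\Phi(h)=h+J_W^{-1}G(\theta+h)$ satisfies

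$$\|\Phi(h)\|\le\tfrac12(\tau+\|h\|)\qquad\text{for }\|h\|\le\rho.$$

It therefore maps the closed ball of radius $\tau$ into itself, and has a fixed point by Brouwer's theorem. Its fixed points are exactly the $h$ for which $\theta+h$ solves (4).

The same inequality shows that every fixed point with $\|h\|\le\rho$ has $\|h\|\le\tau$. Then (S6) gives $\|h-\zeta\|\le\varepsilon+C_1\tau^2$. This proves (5) and part (i).

*Step 4: Normality.* Let $\Sigma=rV_W$ and $B=(J_W^{-1}\Sigma J_W^{-1})^{-1/2}J_W^{-1}$. The matrix $B$ is determined by $\mathcal F$, is $O_P(1)$ by (B.3), and satisfies $B\Sigma B^{\rm T}=I_q$. Since $\sqrt r\,\mathbb P_ng=O_P(\sqrt{r/n})=o_P(1)$, (5) shows that the statistic in (ii) equals $B\xi+o_P(1)$, where $\xi=\sqrt r(\mathbb P_*g-\mathbb P_ng)$.

Given $\mathcal F$, the vector $\xi$ is a sum of $r$ independent centered terms. Their third absolute moments sum to at most $8r^{-1/2}\bar w^2\mathbb P_n\|g\|^3=o_P(1)$. With $S_k=\sum_ig_{ki}$,

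$$\operatorname{cov}(\xi\mid\mathcal F)=\Sigma-\sum_k\frac{r}{n^2r_k}S_k^{\otimes2}.$$

Summing $r/(nr_k)\le\bar w\pi_{ki}$ over $i$ gives $r/(nr_k)\le\bar w/n_k$. The subtracted matrix therefore has norm at most $\bar w\sum_k\|S_k\|^2/(nn_k)=O_P(1/\min_kn_k)=o_P(1)$.

For independent centered real variables $\eta_t$, Lindeberg's replacement argument gives the standard bound

$$\Big|E\exp\Big(\mathrm i\sum_t\eta_t\Big)-\exp\Big(-\tfrac12\sum_tE\eta_t^2\Big)\Big|\le\sum_tE|\eta_t|^3.$$

Applied conditionally, it yields $E\{\exp(\mathrm ia^{\rm T}B\xi)\mid\mathcal F\}\to\exp(-\|a\|^2/2)$ in probability for each fixed $a\in\mathbb R^q$. Bounded convergence proves (ii). ∎

**REMARK S1.** Suppose that $p$ is bounded and that (A.5) includes $\mathcal J=\{1,\ldots,p\}$, as it does in GWS. Use Lemma S1(b) in place of (c). The two noise terms in Step 1 are then $O_P(r^{-1/2})N(v)$, and Young's inequality absorbs them into $\Delta$ at a cost of $O_P(1/r)$. The bound $\|v\|\le CN(v)$ now holds for all $v$, and the rest of the proof is unchanged.

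**REMARK S2.** Suppose that $\operatorname{cov}(Y\mid X)\succeq cI$. Then $\bar Eg^{\otimes2}\succeq cJ_W$, and hence $\mathbb P_ng^{\otimes2}\succeq cI$. For any unit vector $a$, the identity $\mathbb P_n(1/w)=1$ and two uses of the Cauchy–Schwarz inequality give

$$a^{\rm T}(rV_W)a\ge(\mathbb P_n|a^{\rm T}g|)^2\ge\frac{\{\mathbb P_n(a^{\rm T}g)^2\}^4}{(\mathbb P_n\|g\|^3)^2}.$$

The denominator is $O_P(1)$, so (B.3) holds.

### S3. Proof of Theorem 4.1.

Since $r^2/n\to0$, the probability of drawing some cluster twice tends to zero. We may thus treat the subsample as independent and identically distributed.

In (a) and (b), let $f_j$ be the sampled fraction of type $j$. Chebyshev's inequality and a union bound give $f_0\to1/2$ and $\max_{j\ge1}|2df_j-1|\to0$ in probability. Together with $\sum_ja_j^{\otimes2}=dI$, this gives (A.5) for all vectors. Also $\lambda\asymp d^{-3/2}$, and (A.4) holds with $s=d+1$.

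*Example (a).* The linear predictors are $1+d^{-1/2}$ for type 0, one for type 1, and zero otherwise. Projecting $\omega$ onto $a_1$ increases neither the loss defining $W$ nor the penalized loss defining $\tilde W$. Hence $W=\alpha a_1/\sqrt d$ and $\tilde W=\tilde\alpha a_1/\sqrt d$. Direct minimization gives $\alpha\to1/2$ and $J_W\to\exp(1)/4$, and $rV_W-J_W=o_P(1)$ by Chebyshev's inequality. For type 1, $UW=\alpha\sqrt d$ is unbounded.

Let $\bar y_j$ be the sampled mean response of type $j$, and $\mu_j$ its expectation. The $d+1$ covariate vectors form a basis, so a coefficient vector is determined by its fitted means $\tilde\mu_j$. Choose these by

$$f_0(\bar y_0-\tilde\mu_0)=\lambda_1,\qquad f_1(\bar y_1-\tilde\mu_1)=\lambda_1(1-d^{-1/2}),\qquad\tilde\mu_j=\bar y_j\quad(j\ge2).$$

Every coordinate of the likelihood score then equals $\lambda_1$. Moreover, $\sum_{j\ge1}|\bar y_j-\mu_j|=O_P(d^{3/2}r^{-1/2})=o_P(1)$. Thus $\tilde\theta$ and the entries of $d\tilde\gamma=\sum_{j\ge1}a_j\log\tilde\mu_j$ tend uniformly to one. All coefficients are positive, so this vector is the lasso solution.

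The equations for $\tilde\alpha$ and $\hat\theta_{\mathcal S}$ are

$$df_1\tilde\mu_1\tilde\alpha=f_0\tilde\mu_0(1-\tilde\alpha)-\tfrac12\lambda_2\sqrt d,$$

$$f_0(1-\tilde\alpha)\{\bar y_0-\exp(\hat\theta_{\mathcal S})\tilde\mu_1^{1/\sqrt d}\}=f_1\tilde\alpha\sqrt d\,(\bar y_1-\tilde\mu_1).$$

Put $\tau=\bar y_1/\tilde\mu_1-1$, which is of exact order $d^{-1/2}$. Substituting the first equation into the second gives $\exp(\hat\theta_{\mathcal S})\tilde\mu_1^{1/\sqrt d}=\bar y_0\{1-\tau/\sqrt d+O_P(d^{-2})\}$. Hence

$$\hat\theta_{\mathcal S}=\log\bar y_0-d^{-1/2}\log\bar y_1-d^{-1/2}\{\tau-\log(1+\tau)\}+O_P(d^{-2}).$$

The first two terms equal $\theta+O_P(r^{-1/2})$. The third is negative and of exact order $d^{-3/2}\asymp\sqrt{(\log d)/r}$, which proves (a).

*Example (b).* All linear predictors are bounded except that of the second observation of type 0, which is $-\sqrt d$. Call this observation exceptional, and let $\kappa=\exp(-\sqrt d/2)$ be its standard deviation.

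We have $\bar E(U^{\rm T}MU)\succeq cI$ and $\bar E(U^{\rm T}MZ)=-\kappa\sigma/3$. Hence $UW\to0$ uniformly and $J_W\to2/3$. The Pearson residuals are independent with unit variance, so $Eg^2\to\frac12(\frac43)^2(1+\frac14)=10/9$. Since $Eg^4=O(\kappa^{-2})=o(n)$, it follows that $rJ_W^{-2}V_W\to5/2$ in probability.

The proof of (S2) still applies if the exceptional observations are omitted from $N$, because their contribution to the convexity bound is nonnegative. Thus $\|\tilde\beta-\beta\|_1=o_P(1)$. The gradient at zero of the loss defining $\tilde W$ then has entries $O_P(\kappa)=o_P(\lambda_2)$, so $\tilde W=0$.

Since $r\kappa^2\to0$, all sampled exceptional responses are zero with probability tending to one. Equation (4) reduces to

$$\bar y-\exp(\vartheta)+\tfrac12\exp(\sigma^{\rm T}\tilde\gamma/2)\exp(\vartheta/2)=0,$$

where $\bar y$ averages the first responses of type 0. Its unique root is $\log\bar y+O_P(\kappa)$. Therefore $\sqrt r\,\hat\theta_{\mathcal S}\xrightarrow{d}N(0,2)$, and dividing this variance by $5/2$ proves (b).

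*Examples (c) and (d).* For a matrix of independent signs with $r$ rows and $r/2+O(1)$ columns, the smallest eigenvalue of the Gram matrix divided by $r$ tends to $(1-2^{-1/2})^2$ (Bai and Yin, 1993). This gives (A.5) for all vectors. In both examples $W=0$ and we may take $s=1$.

In (c), $J_W=1$, $rV_W\to1$, and $\hat\theta_{\mathcal S}$ is the least squares coefficient. Let $z$ be the sampled column of interest and $\Pi$ the projection onto the other columns. Given the covariates, $\hat\theta_{\mathcal S}$ is centered normal with variance $1/\{z^{\rm T}(I-\Pi)z\}$. Given $\Pi$, this quadratic form has mean $r-p+1$ and variance at most $2r$. Hence $\sqrt r\,\hat\theta_{\mathcal S}\xrightarrow{d}N(0,2)$.

In (d), $J_W=2$ and $g=y_1-y_2=0$. ∎

## REFERENCES

AITCHISON, J. and SILVEY, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *The Annals of Mathematical Statistics* **29** 813–828.

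BAI, Z. D. and YIN, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *The Annals of Probability* **21** 1275–1294.

BICKEL, P. J., RITOV, Y. and TSYBAKOV, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37** 1705–1732.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

BROWN, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, Hayward.

CHERNOZHUKOV, V., CHETVERIKOV, D., DEMIRER, M., DUFLO, E., HANSEN, C., NEWEY, W. and ROBINS, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* **21** C1–C68.

FANG, E. X., NING, Y. and LI, R. (2020). Test of significance for high-dimensional longitudinal data. *The Annals of Statistics* **48** 2622–2645.

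FU, B. and JIANG, D. (2025). Unifiedly efficient inference on all-dimensional targets for large-scale GLMs. arXiv:2511.06070.

GAO, J., WANG, L. and LIAN, H. (2024). Optimal decorrelated score subsampling for generalized linear models with massive data. *Science China Mathematics* **67** 405–430.

GAO, J., WANG, L. and SHAO, J. Distributed subsampling and quasi decorrelated score for cluster data: an application to Beijing multi-site air quality. Manuscript submitted to *The Annals of Applied Statistics*.

LIANG, K.-Y. and ZEGER, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.

NING, Y. and LIU, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics* **45** 158–195.

PEPE, M. S. and ANDERSON, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics – Simulation and Computation* **23** 939–951.

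SHAN, J., WANG, L. and WANG, H. (2026). Optimal response-free cluster subsampling for longitudinal data under measurement constraints. *Statistica Sinica*, doi:10.5705/ss.202026.0022.

VAN DE GEER, S. (2008). High-dimensional generalized linear models and the lasso. *The Annals of Statistics* **36** 614–645.

VAN DE GEER, S., BÜHLMANN, P., RITOV, Y. and DEZEURE, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics* **42** 1166–1202.

WANG, H., ZHU, R. and MA, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* **113** 829–844.

XIA, L. and SHOJAIE, A. (2022). Statistical inference for high-dimensional generalized estimating equations. arXiv:2207.11686.

ZHANG, C.-H. and ZHANG, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B* **76** 217–242.
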